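\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}[1]{\textnormal{\textsc{#1}}}
\newcommand{\poly}{\textnormal{\textsf{P}}}
\newcommand{\fpt}{\textnormal{\textsf{FPT}}}
\newcommand{\wa}{\textnormal{\textsf{W[1]}}}
\newcommand{\wb}{\textnormal{\textsf{W[2]}}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\vote}[1]{\langle #1\rangle}
\newcommand{\fwd}[1]{\overrightarrow{#1}}
\newcommand{\bwd}[1]{\overleftarrow{#1}}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\tail}{tail}
\newcommand{\EP}[3]{\begin{center}\small
\begin{tabularx}{0.98\textwidth}{lX}\toprule
\multicolumn{2}{l}{\textsc{#1}}\\ \midrule
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\ \bottomrule
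\end{tabularx}\end{center}}

\begin{document}

\title{On Controlling Amendment and Successive Winners:\\ A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parliaments commonly choose among competing proposals by the amendment procedure or by the successive procedure. Yang (Algorithmica, 2025) classified the parameterized complexity of constructive and destructive control by adding or deleting voters or candidates under these procedures. We give a short proof of this classification, including its extension to the $h$-amendment and the $(m-h)$-amendment procedures, where $m$ is the number of candidates and $h$ is any positive integer constant. All hardness results come from three election constructions, one of which replaces fifteen theorems on voter control. The proof also gives more. Every hardness result for voter control becomes a \wb-hardness result, and six candidate control problems left open for constant $h\geq 2$ are shown to be polynomial-time solvable.
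\end{abstract}

\section{Introduction}
A parliament that has to choose among several versions of a bill usually considers them in a prescribed order, called the agenda. Under the amendment procedure, the leading proposal meets the next one in a majority vote, and the survivor goes on. Under the successive procedure, the proposals are taken up one at a time until a majority prefers one of them to everything still to come. The theory of these procedures goes back to Black~\cite{Black} and Farquharson~\cite{Farquharson}, and Rasch~\cite{Rasch} describes their use in Europe. Bredereck et al.~\cite{BCNW} determined the complexity of agenda control, manipulation, and the possible and necessary winner problems for both.

An outcome can also be influenced by changing who takes part. Bartholdi, Tovey, and Trick~\cite{BTT} asked how hard it is to make a distinguished candidate win by adding or deleting a few voters or candidates. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR} asked the same about making her lose. Yang~\cite{Yang} studied the resulting eight problems for the successive procedure and for two families of amendment procedures, in which the leading proposal meets the next $h$, or the next $m-h$, proposals at once. For $h=1$ these are the amendment procedure and the full-amendment procedure.

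Yang's main result is the classification in~\cite[Table~1]{Yang}. Together with its extensions to constant~$h$, it is established in 33 theorems, and it draws on results for Condorcet voting by Bartholdi, Tovey, and Trick~\cite{BTT}, Liu et al.~\cite{LFZL}, and Liu and Zhu~\cite{LZ}.\footnote{Theorem numbers and open problems of~\cite{Yang} refer to the arXiv version.} We know of no other proof. We prove the following statement, which contains the classification and these extensions. The definitions are in Section~\ref{sec-pre}.

\begin{theorem}\label{thm-main}
For every constant $h\geq 1$, all entries of Table~\ref{tab-main} hold, with the parameters and restrictions given in its caption.
\end{theorem}

\begin{table}[ht]
\caption{The complexity of control. Superscripts $\top$ and $\bot$ restrict the distinguished candidate~$p$ to the first and to the last position of the agenda. The superscript $\geq 2$ means that the result holds for each fixed position $i\geq 2$, and for the last position. The parameter of $\fpt^{\leftarrow}$ is the number of predecessors of~$p$, and that of $\fpt^{\rightarrow}$ is the number of her successors. Let $k$ be the budget, and let $V$ and $C$ be the registered votes and candidates. Hardness (``-h'') is with respect to $\abs{V}+k$ for adding voters, each of $k$ and $\abs{V}-k$ for deleting voters, $k$ for adding candidates, and each of $k$ and $\abs{C}-k$ for deleting candidates. Under the successive procedure, CCAC is hard even if $\abs{C}=2$, and DCAC even if $\abs{C}=1$.}
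\label{tab-main}
\medskip
\centering\small
\begin{tabular}{llll}\toprule
 & $h$-amendment & $(m-h)$-amendment & successive\\ \midrule
CCAV, CCDV & \wb-h$^{\top}$, \wb-h$^{\bot}$ & \wb-h$^{\top}$, \wb-h$^{\bot}$ & $\fpt^{\leftarrow}$, \wb-h$^{\bot}$\\
DCAV, DCDV & $\fpt^{\leftarrow}$, \wb-h$^{\bot}$ & $\poly^{\top}$, \wb-h$^{\geq 2}$ & \poly\\ \midrule
CCAC & immune$^{\top}$, \poly & immune$^{\top}$, $\fpt^{\leftarrow}$, \wb-h$^{\bot}$ & immune$^{\top}$, \wb-h$^{\geq 2}$\\
CCDC & \poly & \poly & $\fpt^{\rightarrow}$, \wa-h$^{\top}$\\
DCAC & \poly & \poly & $\fpt^{\rightarrow}$, \wb-h$^{\top}$\\
DCDC & immune$^{\top}$, \poly & immune$^{\top}$, \poly & immune$^{\top}$, \wa-h$^{\geq 2}$\\ \bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm-main} goes beyond~\cite{Yang} in two ways. The voter control entries listed there as \wa-hard are now \wb-hard. The six \poly-entries for candidate control other than DCAC under the $(m-h)$-amendment procedure were proved there for $h=1$ and posed as open for constant $h\geq 2$.

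\subsection{Motivation}
Our aim is to explain the many entries of the table by a few common causes. The savings have four sources.

First, we use votes that rank each candidate either above all her successors or below all of them. On such votes the procedures agree, and the winner is found by counting. This leads to one construction for every hard voter control problem, covering all procedures, parameters, and values of~$h$. It replaces Theorems~1--3, 6--8, 11--16, and 21--23 of~\cite{Yang}, as well as the imported hardness results for Condorcet voting.

Second, the $h$-amendment procedure can read the agenda while remembering only $h$ candidates. One dynamic program therefore solves all four candidate control problems.

Third, once the two ends of the agenda are fixed, the $(m-h)$-amendment winner is determined by the first candidate who passes a fixed test. This removes the case analyses of~\cite[Theorems~18 and~20]{Yang}.

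Fourth, the six hardness theorems for candidate control under the successive procedure follow from one election. Lin's theorem on the hardness of \prob{Biclique}~\cite{Lin} is no longer needed.

Several ingredients are taken from earlier work. From Yang~\cite{Yang} we keep the encoding of neighborhoods and edges by votes, the use of a first-placed rival in destructive control, the integer programs over vote types, the greedy deletion rule, and the idea of guessing candidates at both ends of the agenda. The proofs of Theorems~\ref{thm-full-hard} and~\ref{thm-suc-alg} are essentially Yang's, and the election in Theorem~\ref{thm-suc-hard} is that of~\cite[Theorem~32]{Yang} with an arbitrary set system in place of a graph. The special votes above form the caterpillar case of Inada's group-separable domain~\cite{Inada}; see Kraiczy and Elkind~\cite{KE} for this description. Faliszewski, Karpov, and Obraztsova~\cite{FKO} proved hardness of several election problems for group-separable votes, and Bui et al.~\cite{BCLN} used hitting sets to study the approximability of Condorcet voter control. Bredereck et al.~\cite{BCNW} solved manipulation of the amendment procedure by dynamic programming along the agenda. Detecting a clique by counting the edges it meets, when all degrees are equal, is a standard device (see, e.g., Cai~\cite{Cai}).

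\subsection{Organization}
Section~\ref{sec-pre} contains the definitions and the textbook results we use. Section~\ref{sec-results} proves Theorem~\ref{thm-main}, first for voter control and then for candidate control under each procedure. Section~\ref{sec-lower} records a running-time lower bound, and Section~\ref{sec-conclusion} concludes.

\section{Preliminaries}\label{sec-pre}
For parameterized complexity we refer to Cygan et al.~\cite{Cygan}. We write $[n]=\{1,\dots,n\}$, and $O^*(\cdot)$ hides factors polynomial in the input size.

\subsection{Elections}
An election consists of a set of candidates and a multiset of votes, each a linear order of the candidates. Votes are written from best to worst. A candidate $a$ \emph{beats} $b$ if more than half of the votes rank $a$ above~$b$. She is the \emph{Condorcet winner} if she beats everyone else. She \emph{majority-dominates} a set $Q$ if $Q=\emptyset$ or more than half of the votes rank her above all of~$Q$.

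An \emph{agenda} is a further linear order of the candidates. The words first, last, predecessor, and successor refer to the agenda. The procedures are as follows.
\begin{itemize}
\item \textbf{Successive.} The first candidate who majority-dominates the set of her successors wins.
\item \textbf{Amendment of width $w\geq 1$.} Rounds are held until one candidate, the winner, is left. In a round, the first remaining candidate is the \emph{head}. The next $w$ remaining candidates (all of them, if there are fewer) form her \emph{window}. If she beats everyone in the window, she wins the round and the window is removed. Otherwise she is removed.
\end{itemize}
The \emph{$h$-amendment procedure} has width~$h$. The \emph{$(m-h)$-amendment procedure} has width $m-h$, where $m$ is the number of candidates at the start of the election actually held. As in~\cite{Yang}, it elects the first candidate if $m\leq h$.

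In our constructions, $X$ is a linearly ordered set. For $T\subseteq X$, we write $\fwd{T}$ for $T$ listed in this order and $\bwd{T}$ for the reverse list.

\subsection{Election Control Problems}
An instance consists of registered candidates~$C$, registered votes~$V$, an agenda, a distinguished candidate $p\in C$, and a budget~$k$. There are four operations.
\begin{itemize}
\item \textbf{Adding voters (AV).} A multiset $W$ of unregistered votes is given, and at most $k$ of them join~$V$.
\item \textbf{Deleting voters (DV).} At most $k$ votes leave~$V$.
\item \textbf{Adding candidates (AC).} A set $D$ of unregistered candidates is given, and at most $k$ of them join~$C$. The votes, the agenda, and the position of~$p$ refer to $C\cup D$.
\item \textbf{Deleting candidates (DC).} At most $k$ candidates other than $p$ leave~$C$.
\end{itemize}
An electorate (multiset of votes) or a candidate set that can be obtained in this way is \emph{admissible}. The election on a candidate set $K$ uses the restrictions of the votes and the agenda to~$K$. Constructive control (prefix CC) asks whether $p$ wins for some admissible choice. Destructive control (prefix DC) asks whether she loses for some admissible choice. A procedure is \emph{immune} to a constructive problem if the operation never turns a losing $p$ into the winner, and to a destructive problem if it never turns a winning $p$ into a loser.

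\subsection{Auxiliary Problems}
We write $N(v)$ for the set of neighbors of a vertex~$v$.

\EP{Red-Blue Dominating Set (RBDS)}{A bipartite graph with sides $R$ and $B$, and an integer $\kappa$.}{Is there a set of $\kappa$ vertices of $B$ that meets $N(r)$ for every $r\in R$?}

\EP{Clique}{A graph and an integer $\kappa$.}{Are there $\kappa$ pairwise adjacent vertices?}

With respect to $\kappa$, \prob{RBDS} is \wb-hard and \prob{Clique} is \wa-hard~\cite{Cygan}. Discarding trivial instances, we assume in \prob{RBDS} that $1\leq\kappa<\abs{B}$ and that $R$ and all $N(r)$ are nonempty. Asking for at most $\kappa$ vertices gives the same problem. In \prob{Clique} we assume that $\kappa\geq 2$ and that there are more than $\kappa$ vertices and at least $\binom{\kappa}{2}$ edges.

The only other outside result needed for Theorem~\ref{thm-main} is Lenstra's theorem~\cite{Lenstra}: the feasibility of an integer linear program is \fpt\ with respect to the number of variables.

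\section{Our Results}\label{sec-results}
We begin with a basic property of the amendment procedures.

\begin{lemma}\label{lem-head}
Under an amendment procedure of any width, a candidate wins if and only if she becomes the head and beats all her successors. In particular, the first candidate wins if and only if she is the Condorcet winner.
\end{lemma}
\begin{proof}
By induction, the remaining candidates are always the head followed by a final segment of the agenda. So when a candidate becomes the head, all her successors are present. She then survives to the end exactly if she beats them all.
\end{proof}

\begin{corollary}\label{cor-immune}
If $p$ is first, the $h$-amendment, the $(m-h)$-amendment, and the successive procedures are immune to \prob{CCAC} and \prob{DCDC}.
\end{corollary}
\begin{proof}
Depending on the procedure, $p$ wins exactly when she is the Condorcet winner, when she is the Condorcet winner or $m\leq h$, or when she majority-dominates the set of all others. Each condition is preserved when other candidates are removed.
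\end{proof}

\subsection{Voter Control for All Procedures}
Let $X$ be an ordered set of candidates, and let $q$ be one more candidate. For $T\subseteq X$, define the vote
\[\vote{T}:\qquad \fwd{T}\ \ q\ \ \bwd{X\setminus T}.\]
In an electorate $U$ of such votes, $\load(x)$ denotes the number of votes $\vote{T}$ with $x\in T$.

\begin{lemma}\label{lem-load}
Let $U$ be an electorate of votes of the form $\vote{T}$.
\begin{enumerate}
\item[(1)] With the agenda $(\fwd{X},q)$, under the successive procedure or an amendment procedure of any width, $q$ wins if and only if $2\load(x)\leq\abs{U}$ for all $x\in X$.
\item[(2)] Candidate $q$ is the Condorcet winner if and only if $2\load(x)+1\leq\abs{U}$ for all $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
With the agenda in~(1), the vote $\vote{T}$ ranks $x$ above all her successors if $x\in T$, and below all of them otherwise. So $x$ majority-dominates her successors if $2\load(x)>\abs{U}$, and beats none of them otherwise. Each procedure therefore passes over the candidates of the second kind and elects the first candidate of the first kind, or $q$ if there is none. For~(2), exactly $\load(x)$ votes rank $x$ above~$q$.
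\end{proof}

The following reformulation of \prob{RBDS} lets us treat the three parameters of voter control together.

\EP{Bounded Selection}{Subsets $S_1,\dots,S_n$ of a set $R$, an integer $t\in[n]$, and a bound $u(r)\in\{0,\dots,t\}$ for each $r\in R$.}{Is there a $J\subseteq[n]$ with $\abs{J}=t$ such that each $r\in R$ lies in $S_j$ for at most $u(r)$ indices $j\in J$?}

\begin{lemma}\label{lem-selection}
\prob{Bounded Selection} is \wb-hard with respect to $t$, and with respect to $n-t$.
\end{lemma}
\begin{proof}
Take an instance of \prob{RBDS}, and index the sets by~$B$. For the first claim, let $t=\kappa$, $S_b=R\setminus N(b)$, and $u(r)=\kappa-1$. A $t$-set $J$ is a solution exactly if it meets every $N(r)$. For the second, let $t=\abs{B}-\kappa$, $S_b=N(b)$, and $u(r)=\min\{t,\abs{N(r)}-1\}$. A $t$-set $J$ is a solution exactly if $B\setminus J$ meets every $N(r)$.
\end{proof}

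\begin{theorem}\label{thm-voter-hard}
For every constant $h$, the following problems are \wb-hard, with respect to $\abs{V}+k$ for adding voters and with respect to each of $k$ and $\abs{V}-k$ for deleting voters:
\begin{enumerate}
\item[(1)] \prob{CCAV} and \prob{CCDV} under the $h$-amendment, the $(m-h)$-amendment, and the successive procedures, when the distinguished candidate is last;
\item[(2)] \prob{CCAV} and \prob{CCDV} under the $h$-amendment and the $(m-h)$-amendment procedures, when she is first;
\item[(3)] \prob{DCAV} and \prob{DCDV} under these two procedures when she is last, and under the $(m-h)$-amendment procedure when she has any fixed position $i\geq 2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from \prob{Bounded Selection}. Call an element of $R$ \emph{idle} if it lies in no $S_j$ and has bound~$t$. Adding idle elements does not change the answer. We add at least $h$ of them, and enough for position~$i$ to exist. Let $X=R\cup\{y,z\}$, where $y$ and $z$ are new, and order $X$ with the idle elements at the end. The candidates are $X\cup\{q\}$; in particular, $m>h$.

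Let $\varepsilon=0$ for~(1), and let $\varepsilon=1$ for (2) and~(3). We create the following votes:
\begin{itemize}
\item for each $j\in[t]$, the \emph{$y$-vote} $\vote{\{y\}\cup\{r\in R: u(r)<j\}}$;
\item for each $j\in[n]$, the \emph{$z$-vote} $\vote{\{z\}\cup S_j}$;
\item $\varepsilon$ copies of the \emph{blank vote} $\vote{\emptyset}$.
\end{itemize}
For adding voters, the $z$-votes are unregistered, the others are registered, and $k=t$. Thus $\abs{V}+k=2t+\varepsilon$. For deleting voters, all votes are registered and $k=n-t$. Thus $\abs{V}-k=2t+\varepsilon$. In each case, Lemma~\ref{lem-selection} covers the parameter.

Call an admissible electorate $U$ \emph{good} if $2\load(x)+\varepsilon\leq\abs{U}$ for all $x\in X$. We claim that a good electorate exists if and only if the instance of \prob{Bounded Selection} has a solution.

Suppose that a good $U$ has $a$ $y$-votes, $b$ $z$-votes, and $e\leq\varepsilon$ blank votes. The conditions for $y$ and $z$ read $a+\varepsilon\leq b+e$ and $b+\varepsilon\leq a+e$, so $e=\varepsilon$ and $a=b$. Moreover, $a=t$: when adding voters all $y$-votes are present, and when deleting voters $\abs{U}\geq 2t+\varepsilon$. Hence
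\begin{equation}\label{eq-shape}
U\text{ consists of the $t$ $y$-votes, the $\varepsilon$ blank votes, and exactly $t$ $z$-votes.}
\end{equation}
Conversely, each $U$ of the form~\eqref{eq-shape} is admissible and satisfies the conditions for $y$ and~$z$. Its condition for $r\in R$ is $\load(r)\leq t$. The $y$-votes contribute $t-u(r)$ to this load, so the condition says that the $z$-votes contribute at most $u(r)$. This proves the claim.

For~(1), we distinguish $q$ and use the agenda $(\fwd{X},q)$. For~(2), we distinguish $q$ and use the agenda $(q,\fwd{X})$. By Lemmas~\ref{lem-head} and~\ref{lem-load}, in both cases $q$ wins for an admissible $U$ exactly if $U$ is good.

For~(3), we insert a new distinguished candidate $p$ into the agenda $(q,\fwd{X})$ at the required position. We put $p$ at the top of the $y$-votes when adding voters, and at the top of the $z$-votes when deleting voters. In all other votes she comes directly below~$q$. Let $U$ be admissible. We show that $p$ loses if and only if $U$ is good.

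$(\Leftarrow)$ If $U$ is good, then $q$ beats everyone in~$X$, and by~\eqref{eq-shape} she beats $p$ by $t+1$ votes to~$t$. So $q$ wins by Lemma~\ref{lem-head}.

$(\Rightarrow)$ First, $p$ beats everyone in~$X$. Indeed, when adding voters, the $t+1$ registered votes rank $p$ above~$X$, and at most $t$ votes are added. When deleting voters, only the $t$ $y$-votes can rank a member of $X$ above~$p$, and $\abs{U}\geq 2t+1$. So if $p$ loses, she is removed in a round won by~$q$.

If $p$ is last, this round leaves only~$q$. Under the $(m-h)$-amendment procedure, wherever $p$ stands, $q$ must have won the first round. This leaves only $q$ and the last $h-1$ candidates, each of whom is idle or is~$p$. Idle candidates have load~$0$, so $q$ beats them. In both cases $q$ wins. By Lemmas~\ref{lem-head} and~\ref{lem-load}(2), $U$ is good.
\end{proof}

We turn to algorithms. A \emph{test} is a polynomial-time checkable property of a single vote. It \emph{passes} in an electorate if more than half of the votes have the property, and \emph{fails} otherwise.

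\begin{lemma}\label{lem-tests}
Given $d$ tests and a prescribed result for each, deciding whether some admissible electorate yields these results is \fpt\ with respect to~$d$.
\end{lemma}
\begin{proof}
Group the votes by whether they are registered and by which of the $d$ properties they have. For each of the at most $2^{d+1}$ groups, an integer variable counts its participating votes. The group sizes, admissibility, and the prescribed results are linear constraints. Lenstra's theorem applies.
\end{proof}

\begin{theorem}\label{thm-voter-alg}
Let $\ell$ be the number of predecessors of~$p$.
\begin{enumerate}
\item[(1)] Under the successive procedure, \prob{CCAV} and \prob{CCDV} are \fpt\ with respect to~$\ell$, and \prob{DCAV} and \prob{DCDV} are in~\poly.
\item[(2)] Under the $h$-amendment procedure, \prob{DCAV} and \prob{DCDV} are \fpt\ with respect to $h+\ell$. If $\ell=0$, they are in \poly\ under both the $h$-amendment and the $(m-h)$-amendment procedures.
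\end{enumerate}
\end{theorem}
\begin{proof}
(1) Give each candidate $c$ except the last the test ``$c$ is ranked above all her successors''. Then $p$ wins exactly if the tests of her predecessors fail and her own test, if she has one, passes. For constructive control, apply Lemma~\ref{lem-tests} with $d\leq\ell+1$. For destructive control, it suffices to violate one of these conditions, so try each with $d=1$.

(2) The $(m-h)$-amendment procedure with $m\leq h$ is trivial. Otherwise, by Lemma~\ref{lem-head}, $p$ loses exactly if she fails to beat some successor or never becomes the head. The first possibility is checked with $d=1$ for each successor. The second does not arise if $\ell=0$.

For width~$h$, as long as $p$ is present and is not the head, the window starts at or before~$p$. Hence the second possibility depends only on the tests ``$a$ is ranked above $b$'' for $a$ and $b$ among the first $\ell+h$ candidates. Apply Lemma~\ref{lem-tests} to each combination of results under which $p$ never becomes the head.
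\end{proof}

Both proofs remain valid if votes are added and deleted simultaneously in exactly prescribed numbers, as in~\cite[Theorems~5, 24, and~25]{Yang}, since these constraints are linear too.

\subsection{The \texorpdfstring{$h$}{h}-Amendment Procedure for Constant \texorpdfstring{$h$}{h}}
Only candidate control remains. The admissible sets are the sets $K$ with $M\subseteq K\subseteq M'$ that obey a size bound. For adding candidates, $M=C$, $M'=C\cup D$, and $\abs{K}\leq\abs{C}+k$. For deleting candidates, $M=\{p\}$, $M'=C$, and $\abs{K}\geq\abs{C}-k$.

A \emph{scan} starts in a fixed state and reads the members of $K$ in agenda order. At each step it computes, in polynomial time, a new state from the old state and the candidate read.

\begin{lemma}\label{lem-scan}
For a scan with $\sigma$ states, all pairs $(\text{final state},\abs{K})$ attained by sets $K$ with $M\subseteq K\subseteq M'$ can be listed in time $O^*(\sigma)$.
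\end{lemma}
\begin{proof}
Go through $M'$ in agenda order, and maintain the attainable pairs of a state and a number of candidates read. A member of $M$ must be read. Any other candidate may be read or skipped.
\end{proof}

\begin{theorem}\label{thm-amd-alg}
For every constant $h$, \prob{CCAC}, \prob{CCDC}, \prob{DCAC}, and \prob{DCDC} under the $h$-amendment procedure are in~\poly.
\end{theorem}
\begin{proof}
A state is a list of at most $h$ candidates, initially empty. On reading a candidate, append her. If the list now has $h+1$ members, hold one round among them. At all times, the list followed by the unread members of $K$ is a stage of the procedure on~$K$. So the winner on $K$ is obtained by running the procedure on the final list. There are at most $(\abs{M'}+1)^h$ states, and Lemma~\ref{lem-scan} yields the winners of all admissible sets.
\end{proof}

\subsection{The \texorpdfstring{$(m-h)$}{(m-h)}-Amendment Procedure for Constant \texorpdfstring{$h$}{h}}
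Here and in the next subsection, the winner is determined by the first candidate who is ``strong'' in a suitable sense. The following lemma handles deletion in both settings.

\begin{lemma}\label{lem-greedy}
Suppose that ``$c$ is strong in $K$'' can be checked in polynomial time, and that a candidate who is strong in $K$ is strong in every subset containing her. Let $c$ be strong in~$K_0$. Among the subsets of $K_0$ whose first strong candidate is~$c$, one contains all the others, and it can be found in polynomial time.
\end{lemma}
\begin{proof}
Starting from $K_0$, delete a strong predecessor of $c$ as long as there is one. In the end $c$ is the first strong candidate. Let $K\subseteq K_0$ be any set with this property. If $K$ is contained in the current set, the next candidate deleted is not in~$K$, since she would be strong there too. By induction, $K$ is contained in the final set.
\end{proof}

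The \emph{frame} of a set of at least $2h$ candidates consists of its first $h$ and its last $h$ members. Fix a frame $Z=\{z_1,\dots,z_{2h}\}\subseteq M'$, numbered in agenda order. Let $\widehat{Z}$ consist of $Z$ and all members of $M'$ between $z_h$ and~$z_{h+1}$. The subsets of $M'$ with frame $Z$ are exactly the sets $K$ with $Z\subseteq K\subseteq\widehat{Z}$.

For $i\in[h]$, let $\tail(z_i)$ consist of the last $h-i$ members of~$Z$. For all other $c\in\widehat{Z}$, let $\tail(c)=\emptyset$. A successor $d$ of $c$ \emph{blocks} $c$ if $d\notin\tail(c)$ and $c$ does not beat~$d$. In this subsection, $c\in K$ is \emph{strong} in $K\subseteq\widehat{Z}$ if no member of $K$ blocks her. Blocking does not depend on~$K$, so Lemma~\ref{lem-greedy} applies.

Finally, let $f(c)$ be the $h$-amendment winner on $\{c\}\cup\tail(c)$. Note that $f(c)$ never precedes~$c$, and that $f(c)=c$ unless $c\in\{z_1,\dots,z_h\}$.

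\begin{lemma}\label{lem-frame}
If $K$ has frame $Z$, its $(m-h)$-amendment winner is $f(c)$, where $c$ is the first strong candidate in~$K$.
\end{lemma}
\begin{proof}
The last member of $K$ is strong, so $c$ exists. The width is $\abs{K}-h$. As long as only heads have been removed, the window of the $i$th member of $K$ ends at position $\min\{\abs{K},\abs{K}-h+i\}$. It thus consists of her successors outside her tail. So the predecessors of $c$ are removed one by one, and then $c$ wins a round, leaving $\{c\}\cup\tail(c)$. This set has at most $h$ members, and the width is at least~$h$. The remaining rounds are therefore those of the $h$-amendment procedure.
\end{proof}

\begin{theorem}\label{thm-full-alg}
For every constant $h$, under the $(m-h)$-amendment procedure, \prob{CCDC}, \prob{DCDC}, and \prob{DCAC} are in~\poly, and \prob{CCAC} is solvable in time $O^*(2^{\ell})$, where $\ell$ is the number of predecessors of~$p$.
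\end{theorem}
\begin{proof}
We try all admissible sets of fewer than $2h$ candidates directly. For the larger sets, we try each of the polynomially many frames $Z$ with $M\subseteq\widehat{Z}$, and use Lemma~\ref{lem-frame}.

\emph{Deleting candidates.} Try each $c\in\widehat{Z}$ with $f(c)=p$ for \prob{CCDC}, or with $f(c)\neq p$ for \prob{DCDC}. Let $K_0$ be $\widehat{Z}$ without the candidates who block~$c$. Lemma~\ref{lem-greedy} gives a subset of $\widehat{Z}$ whose first strong candidate is~$c$ and which contains every other such subset. A solution for $Z$ and $c$ exists exactly if this set contains $Z\cup\{p\}$ and has at least $\abs{C}-k$ members.

\emph{Adding candidates.} For any set $L$ of candidates, consider the scan whose state is a subset of~$L$, initially empty. On reading~$d$, it discards the candidates blocked by~$d$, and it inserts $d$ if $d\in L$. Its final state consists of the members of $L\cap K$ who are strong in~$K$. Lemma~\ref{lem-scan}, applied to $C\cup Z\subseteq K\subseteq\widehat{Z}$, lists the final states of all admissible sets with frame $Z$ in time $O^*(2^{\abs{L}})$.

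For \prob{CCAC}, let $L$ consist of $p$ and her predecessors. Then $p$ wins exactly if the final state is nonempty and $f$ maps its first member to~$p$.

For \prob{DCAC}, observe that if one of $z_1,\dots,z_h$ is strong, the first such candidate determines the winner. If none is, the first strong candidate wins herself, so $p$ loses exactly if she is not strong or has a strong predecessor. We therefore try $L=\{z_1,\dots,z_h,p,c\}$ for each $c\in\widehat{Z}$, and accept if some final state shows in one of these ways that $p$ loses.
\end{proof}

\begin{theorem}\label{thm-full-hard}
For every constant $h$, \prob{CCAC} under the $(m-h)$-amendment procedure is \wb-hard with respect to~$k$, even when $p$ is last.
\end{theorem}
\begin{proof}
Take an instance of \prob{RBDS}. The agenda lists $h-1$ dummy candidates, then~$R$, then~$B$, then~$p$. The candidates in $B$ are unregistered, the others are registered, and $k=\kappa$. Each $r\in R$ is to beat her successors outside $N(r)$, and all other pairs are to tie. Following McGarvey~\cite{McGarvey}, we realize each victory of $a$ over $b$ by the two votes $a\ b\ \fwd{Y}$ and $\bwd{Y}\ a\ b$, where $Y$ is the set of all other candidates.

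Suppose that $B'\subseteq B$ is added. The dummies beat nobody and are removed first. The width is $\abs{R}+\abs{B'}$, so from then on each window contains all successors of the head. If $N(r)\cap B'=\emptyset$ for some $r\in R$, the first such $r$ wins. Otherwise all members of $R\cup B'$ are removed in turn, and $p$ wins.
\end{proof}

\subsection{The Successive Procedure}
Now call $c\in K$ \emph{strong} in $K$ if she majority-dominates the set of her successors in~$K$. The first strong candidate wins, and Lemma~\ref{lem-greedy} applies again.

\begin{theorem}\label{thm-suc-alg}
Under the successive procedure, \prob{CCDC} and \prob{DCAC} are solvable in time $O^*(2^{\ell})$, where $\ell$ is the number of successors of~$p$.
\end{theorem}
\begin{proof}
For \prob{CCDC}, try each set $Q$ of successors of $p$ that she majority-dominates. Apply Lemma~\ref{lem-greedy} with $c=p$ to the set formed by $Q$, $p$, and all predecessors of~$p$. Accept if the result has at least $\abs{C}-k$ members.

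For \prob{DCAC}, suppose that $p$ loses on an admissible set~$K$. If she is not strong in~$K$, she still loses when only her successors in $K\setminus C$ are added. Otherwise some predecessor $c$ is strong in~$K$, and hence in $C\cup\{c\}$. So it suffices to try, within the budget, every set of unregistered successors and every single unregistered predecessor.
\end{proof}

\begin{theorem}\label{thm-suc-hard}
The following hold under the successive procedure.
\begin{enumerate}
\item[(1)] \prob{CCAC} with $\abs{C}=2$ and \prob{DCAC} with $\abs{C}=1$ are \wb-hard with respect to~$k$.
\item[(2)] \prob{CCDC} and \prob{DCDC} are \wa-hard with respect to each of $k$ and $\abs{C}-k$.
\end{enumerate}
For \prob{DCAC} and \prob{CCDC}, this holds when the distinguished candidate is first. For \prob{CCAC} and \prob{DCDC}, it holds when she is last or has any fixed position $i\geq 2$.
\end{theorem}
\begin{proof}
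Let $E_1,\dots,E_n$ be subsets of a set~$X$, with repetitions allowed, and let $s\in[n]$. Call $K\subseteq X$ \emph{sparse} if it is disjoint from at least $s$ of these sets. The candidates are $X\cup\{q,p\}$. The agenda starts with~$q$ and has $p$ in the required later position. (We may assume $\abs{X}\geq i$, since the source instances below are easy when $\abs{X}$ is bounded.) We create $2n+1$ votes:
\begin{itemize}
\item for each $j\in[n]$, the vote $\fwd{E_j}\ q\ p\ \fwd{X\setminus E_j}$;
\item $n-s+1$ votes $q\ p\ \fwd{X}$;
\item $s$ votes $p\ \fwd{X}\ q$.
\end{itemize}
We use two facts.

(A) \emph{On each of $K\cup\{q\}$ and $K\cup\{q,p\}$, candidate $q$ wins if and only if $K$ is sparse.} If $q$ is the only candidate, both statements are true. Otherwise she tops all votes of the second group and none of the third. To reach $n+1$ votes she needs $s$ from the first group, and she tops its $j$th vote exactly if $E_j\cap K=\emptyset$.

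(B) \emph{If $p$ is present, and $q$ is absent or does not win, then $p$ wins.} The $n+1$ votes of the last two groups rank $p$ above~$X$. So $p$ is strong, and none of her predecessors in $X$ is.

For \prob{CCAC} and \prob{DCDC}, we distinguish~$p$. For \prob{DCAC} and \prob{CCDC}, we omit $p$ and distinguish~$q$.

(1) Let $X$ be the set of unregistered candidates. By (A) and~(B), both problems ask for a set $K\subseteq X$ of size at most $k$ that is not sparse. Given an instance of \prob{RBDS}, take $X=B$, the sets $N(r)$ for $r\in R$, $s=1$, and $k=\kappa$. Then $K$ is not sparse exactly if it meets every $N(r)$.

(2) Let all candidates be registered, and let $k\leq\abs{X}$. By~(B), deleting $q$ does not make $p$ lose. Subsets of sparse sets are sparse, so both problems ask for a sparse set of size exactly $\abs{X}-k$. Take an instance of \prob{Clique} with vertex set~$X$, and let $e(K)$ be the number of edges inside~$K$.

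For the parameter $k$, let the sets $E_j$ be the edges, $s=\binom{\kappa}{2}$, and $k=\kappa$. A set $K$ of size $\abs{X}-\kappa$ is sparse exactly if $e(X\setminus K)\geq\binom{\kappa}{2}$, that is, if $X\setminus K$ is a clique.

For the parameter $\abs{C}-k$, let $k=\abs{X}-\kappa$, so that $\abs{C}-k\leq\kappa+2$. Let the sets $E_j$ be the edges together with $\abs{X}-\abs{N(v)}$ copies of $\{v\}$ for each vertex~$v$. Every vertex lies in exactly $\abs{X}$ sets, so a $\kappa$-set $K$ is disjoint from exactly $n-\kappa\abs{X}+e(K)$ of them. This number is positive, because each vertex outside $K$ contributes a singleton. Hence $s=n-\kappa\abs{X}+\binom{\kappa}{2}$ lies in~$[n]$. With this~$s$, a $\kappa$-set is sparse exactly if it is a clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Theorems~\ref{thm-voter-hard} and~\ref{thm-voter-alg} give the first two rows of Table~\ref{tab-main}, and Corollary~\ref{cor-immune} gives the immunity entries. The rest of the first column is Theorem~\ref{thm-amd-alg}, the rest of the second is Theorems~\ref{thm-full-alg} and~\ref{thm-full-hard}, and the rest of the third is Theorems~\ref{thm-suc-alg} and~\ref{thm-suc-hard}.
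\end{proof}

\section{Algorithmic Lower Bounds}\label{sec-lower}
Under the Exponential Time Hypothesis (ETH), neither \prob{RBDS} nor \prob{Clique} can be solved in time $g(\kappa)\cdot\abs{I}^{o(\kappa)}$ for any computable~$g$, where $\abs{I}$ is the input size (see Chen et al.~\cite{CHKX} and Cygan et al.~\cite{Cygan}). All our reductions run in polynomial time and produce a parameter of at most $2\kappa+1$. This gives the following.

\begin{corollary}
Assume the ETH, and let $h$ be a constant. No problem with a hardness entry in Table~\ref{tab-main} can be solved in time $g(\lambda)\cdot\abs{I}^{o(\lambda)}$ for a computable~$g$, where $\lambda$ is any of the parameters of that entry.
\end{corollary}

Yang~\cite[Section~4]{Yang} obtained such bounds for many of the entries, and also derived lower bounds for kernelization and approximation. These are not part of the classification, and we do not revisit them.

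\section{Conclusion}\label{sec-conclusion}
We have reproved Yang's classification of the eight standard control problems for the amendment and the successive procedures. Three election constructions give all the hardness results. The algorithms rest on an integer program, a scan of the agenda, and a greedy deletion rule, and they treat all constant values of $h$ alike.

We mention two directions for further work.
\begin{itemize}
\item The exponents of the running times in Theorems~\ref{thm-amd-alg} and~\ref{thm-full-alg} grow with~$h$. Which of the polynomial-time cases are \fpt\ with respect to~$h$?
\item Yang~\cite{Yang} asked for the complexity of the hard candidate control problems with respect to the number of voters. We have not addressed this parameter.
\end{itemize}

\end{document}
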